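\documentclass[letterpaper,10pt,twocolumn,twoside,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\Vert #1\Vert_2}
\newcommand{\dC}[1]{\Vert #1\Vert_{\C}}

\title{\LARGE \textbf{An Elementary Proof of Event-Triggered Safety and
Stability\\ via the Strong ISSf Barrier Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event-triggered safety controller must keep the state in a prescribed set
while leaving time between its updates. Taylor, Ong, Cort\'es, and Ames gave a
trigger law that does so, and makes the set asymptotically stable, when the
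dynamics are bounded and a barrier function has the strong input-to-state safe
property with a Lipschitz error gain. Their proof rests, through a citation, on
Nagumo's theorem and on Lyapunov theory for sets. We prove their theorem from
one two-sided estimate and calculus, with the same assumptions and the same
minimum interevent time. The simplification comes from observing that a state
close to the safe set enters it before the controller is first updated.
Asymptotic stability is meant in the sense of the reference they invoke, as a
$\mathcal{KL}$ bound on an open neighborhood of the set. The set need not be
compact.
\end{abstract}

\section{Introduction}\label{sec:intro}
Updating a control input has a cost, and event-triggered control pays it only
when a condition on the state calls for an update \cite{tabuada}. For safety,
Taylor, Ong, Cort\'es, and Ames \cite{taylor} built such a condition from an
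\textit{Input-to-State Safe Barrier Function} (ISSf-BF) \cite{kolathaya}. Their
main theorem assumes a positive constant in the barrier inequality, a Lipschitz
error gain, and bounded dynamics. It concludes that their trigger law enforces
a barrier inequality, renders the safe set invariant and asymptotically stable,
and has an explicit minimum interevent time (MIET). In this paper we give a
simpler proof of that theorem.

The argument in \cite{taylor} obtains the barrier inequality and the MIET by
two short computations, and takes safety and stability from \cite{xu}. There,
safety is deduced from Nagumo's theorem, and stability from a Lyapunov theorem
for sets together with a smoothing result, both from \cite{lin}. Later
invariance proofs for related triggers also use Nagumo's theorem
\cite[Thm.~8]{ong}, \cite[Thms.~3--5]{bahati}. It is known that invariance can
instead be proved by scalar comparison \cite{konda}, or by integrating along a
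piece of trajectory that has left the set \cite[Thm.~1]{maghenem}. We use the
latter argument.

The remaining obstacle to an elementary proof is stability. A barrier
inequality controls the value of the barrier function, whereas stability
concerns the distance to the safe set. For unbounded sets the former does not
in general control the latter, so it is not enough to reprove the cited result
by simpler means.

The contribution of this paper is a proof in which a single estimate of the
trigger's margin gives every conclusion. The bound that keeps events apart also
drives nearby states into the safe set within half of the MIET. Stability is
therefore decided on the first holding interval, where the input is constant,
and distance is bounded by speed multiplied by time. No tangent cones,
comparison systems, Lyapunov theorems, or smoothing are needed. The estimate
itself combines the two computations of \cite{taylor}, and a similar one
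appears in \cite[Thm.~3]{bahati}. Bounding an entry time by a rate of approach
is familiar from sliding modes \cite{utkin} and from Petrov's condition in
minimum-time control \cite{cannarsa}. What is new, to our knowledge, is the use
of the interevent estimate in place of the stability theory behind this
theorem.

\section{Event-Triggered Control}\label{sec:etc}
In this section we fix the model, which is that of \cite{taylor}. Consider the
system:
\begin{equation}
    \dot{\mb{x}}=\mb{f}(\mb{x},\mb{u}),
\end{equation}
with $\mb{f}:\R^n\times\R^m\to\R^n$ locally Lipschitz, and a Lipschitz
controller $\mb{k}:\R^n\to\R^m$. The state starts at $\mb{x}(0)=\mb{x}_0$ and
is sampled at times $t_0=0,t_1,t_2,\ldots$ On $[t_i,t_{i+1})$ the input is held
at $\mb{k}(\mb{x}(t_i))$, which gives:
\begin{equation}\label{eqn:cloop}
    \dot{\mb{x}}=\mb{f}(\mb{x},\mb{k}(\mb{x}+\mb{e})),\qquad
    \mb{e}(t)=\mb{x}(t_i)-\mb{x}(t).
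\end{equation}
A trigger law selects $t_{i+1}$ as the first time at which some condition is
met. If it is never met, then $t_{i+1}=\infty$ and the sequence ends. A
constant $\tau>0$ is a MIET if $t_{i+1}-t_i\geq\tau$ for every $i$.

\noindent\textit{Notation:} Class $\K_\infty$ consists of the increasing
homeomorphisms of $[0,\infty)$, and class $\K_{\infty,e}$ of the increasing
homeomorphisms of $\R$ that fix $0$. A continuous function
$\rho:[0,\infty)^2\to[0,\infty)$ is of class $\mathcal{KL}$ if each
$\rho(\cdot,t)$ is strictly increasing and vanishes at $0$, and each
$\rho(s,\cdot)$ decreases to $0$. The Euclidean distance from $\mb{x}$ to a set
$\C$ is written $\dC{\mb{x}}$.

\section{Input-to-State Safety}\label{sec:issf}
In this section we define the properties to be proved and the barrier condition
to be assumed. Let $h:\R^n\to\R$ be continuously differentiable, with nonempty
\textit{safe set}:
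\begin{equation}\label{eqn:safeset}
    \C\triangleq\{\mb{x}\in\R^n : h(\mb{x})\geq0\}.
\end{equation}

\begin{definition}[\textit{Safety \& Asymptotic Stability}]\label{def:as}
Suppose that, under a given trigger law, all solutions of \eqref{eqn:cloop}
exist on $[0,\infty)$. The set $\C$ is \textit{safe} if every solution starting
in $\C$ stays in $\C$. It is \textit{asymptotically stable} if there are an
open set $\mathcal{R}\supseteq\C$ and $\rho\in\mathcal{KL}$ such that:
\begin{equation}\label{eqn:kl}
    \dC{\mb{x}(t)}\leq\rho(\dC{\mb{x}_0},t)
    \qquad\forall\,\mb{x}_0\in\mathcal{R},\ t\geq0.
\end{equation}
\end{definition}

Asymptotic stability of a set is not defined in \cite{taylor}, which refers to
\cite{xu} for this conclusion. The notion above is the one in
\cite[Sec.~2.2]{xu}.

Along \eqref{eqn:cloop}, the derivative of $h$ (taken from the right at
sampling times) is:
\begin{equation*}
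    \dot h(\mb{x},\mb{e})\triangleq
    \frac{\partial h}{\partial\mb{x}}(\mb{x})\,
    \mb{f}(\mb{x},\mb{k}(\mb{x}+\mb{e})).
\end{equation*}

\begin{definition}[\textit{Strong ISSf Barrier Property} \cite{taylor}]
The function $h$ is an ISSf-BF with the \textit{strong ISSf barrier property}
if, for some $\alpha\in\K_{\infty,e}$, $\iota\in\K_\infty$, and $d>0$:
\begin{equation}\label{eqn:sbp}
    \dot h(\mb{x},\mb{e})\geq-\alpha(h(\mb{x}))+d-\iota(\nrm{\mb{e}})
    \quad\forall\,\mb{x},\mb{e}\in\R^n.
\end{equation}
\end{definition}

\section{Towards a Direct Proof: from Barriers to Distances}\label{sec:towards}
In this section we explain which information a direct proof should retain. The
route in \cite{taylor} passes from \eqref{eqn:sbp} to an inequality
$\dot h\geq-\beta(h)$ with $\beta\in\K_{\infty,e}$, in which $d$ no longer
appears, and deduces stability from it. Without a further hypothesis, such as
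compactness of $\C$, an inequality of this form is too weak.

\subsection{Counterexample}
Consider the following bounded dynamics and barrier function on $\R^2$:
\begin{equation}\label{eqn:cex}
    \dot x_1=1,\qquad\dot x_2=0,\qquad h(\mb{x})=x_2\exp(-x_1).
\end{equation}
A barrier function of this shape is used for a different purpose in
\cite[Ex.~IV.1]{mestres}.

\begin{lemma}[Barrier inequality without attraction]\label{le:cex}
The system \eqref{eqn:cex} satisfies $\dot h=-h$, but its safe set is not
asymptotically stable.
\end{lemma}
\begin{proof}
Differentiating gives $\dot h=-h$. The safe set is the half-plane
$x_2\geq0$, so the distance to it is constant along every solution.
\end{proof}

Thus \cite[Prop.~1]{xu} needs an additional hypothesis when $\C$ is unbounded.
In \eqref{eqn:cex}, $h$ tends to zero while the state gets no closer to $\C$.
If $h$ instead \textit{reaches} zero by time $T$, then a state moving at speed
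at most $F$ is never farther than $FT$ from $\C$. We will therefore keep part
of the constant $d$ and use it to bound the time of entry.

\section{Event-Triggered Safety}\label{sec:main}
In this section we state and prove \cite[Thm.~1]{taylor}.

\begin{theorem}[Trigger Law of Taylor, Ong, Cort\'es, and Ames]\label{thm:main}
Consider \eqref{eqn:cloop} with the safe set \eqref{eqn:safeset}. Fix
$\beta\in\K_{\infty,e}$ and $\sigma\in(0,1]$, and assume:
\begin{enumerate}
    \item $h$ satisfies \eqref{eqn:sbp} with $\alpha\in\K_{\infty,e}$,
    $\iota\in\K_\infty$, and $d>0$,
    \item $\iota$ has a Lipschitz constant $L_\iota$,
    \item for some $F>0$,
    $\nrm{\mb{f}(\mb{x},\mb{k}(\mb{x}+\mb{e}))}\leq F$ for all
    $\mb{x},\mb{e}\in\R^n$,
    \item $\beta\geq\alpha$ on $\R$.
\end{enumerate}
Define the margin and the trigger law by:
\begin{align}
    g(t)&\triangleq\beta(h(\mb{x}(t)))-\alpha(h(\mb{x}(t)))+\sigma d
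    -\iota(\nrm{\mb{e}(t)}),\notag\\
    t_{i+1}&=\min\{t\geq t_i ~|~ g(t)=0\}.\label{eqn:trigger}
\end{align}
Then every solution exists on $[0,\infty)$ and satisfies:
\begin{equation}\label{eqn:barrier}
    \dot h(\mb{x},\mb{e})\geq-\beta(h(\mb{x})),
\end{equation}
the set $\C$ is safe and asymptotically stable in the sense of
Definition~\ref{def:as}, and a MIET is given by:
\begin{equation*}
    \tau\triangleq\frac{\sigma d}{L_\iota F}.
\end{equation*}
\end{theorem}

Two comments precede the proof. The law \eqref{eqn:trigger} is the one in
\cite{taylor}, with all terms moved to one side. Apart from calculus, we use
only that a locally Lipschitz, bounded vector field has unique solutions
defined for all time. Along a solution we abbreviate $h(\mb{x}(t))$ to $h$.

\begin{proof}
Hold the input $\mb{k}(\mb{x}(t_i))$ from time $t_i$ onward. By Assumption~3
the resulting solution exists for all $t\geq t_i$ and has
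$\nrm{\mb{e}(t)}\leq F(t-t_i)$. Along it:
\begin{equation}\label{eqn:key}
    \boxed{\ \dot h+\beta(h)\ \geq\ g(t)\ \geq\
    \sigma d\Big(1-\frac{t-t_i}{\tau}\Big).\ }
\end{equation}
The left inequality follows from Assumption~1 and $\sigma\leq1$. The right one
follows from $\beta\geq\alpha$ and
$\iota(\nrm{\mb{e}(t)})\leq L_\iota F(t-t_i)$.

\textit{Interevent times.} Since $t_{i+1}$ is the first zero of the continuous
function $g$, the right inequality gives $t_{i+1}\geq t_i+\tau$ and $g>0$ on
$[t_i,t_{i+1})$. The holding intervals therefore cover $[0,\infty)$, and the
left inequality gives \eqref{eqn:barrier}.

\textit{Safety.} Whenever $h<0$ we have $\beta(h)<0$, so $\dot h>g>0$. A
solution that is outside $\C$ at time $t$ was therefore outside $\C$ throughout
$[0,t]$: otherwise $h$ would increase from its last zero before $t$ to a
negative value. In particular, $\C$ is safe.

\textit{Asymptotic stability.} Put $c=\sigma d/2$, and suppose that $T$
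satisfies:
\begin{equation}\label{eqn:T}
    0\leq T\leq\tau/2,\qquad h(\mb{x}_0)\geq-cT.
\end{equation}
If $\mb{x}(t)\notin\C$ for some $t\geq T$, then $h<0$ on $[0,T]$. There
\eqref{eqn:key} with $i=0$ gives $\dot h\geq c$, whence
$h(\mb{x}(T))\geq h(\mb{x}_0)+cT\geq0$, a contradiction. So the state lies in
$\C$ from time $T$ on, and as its speed is at most $F$:
\begin{equation}\label{eqn:reach}
    \dC{\mb{x}(t)}\leq F\max\{T-t,0\}\leq FT\exp(-t/\tau)
\end{equation}
for all $t\geq0$. The last step uses $T-t\leq T(1-t/\tau)$.

Now take $T=\sqrt{\dC{\mb{x}_0}}$. Given $\mb{z}\in\C$, let $M$ be a Lipschitz
constant of $h$ near $\mb{z}$. For $\mb{x}_0$ close to $\mb{z}$, a nearest
point of $\C$ to $\mb{x}_0$ is also close to $\mb{z}$ and has $h\geq0$, so
$h(\mb{x}_0)\geq-MT^2$. Since $T\to0$ as $\mb{x}_0\to\mb{z}$, condition
\eqref{eqn:T} holds on an open ball about $\mb{z}$. On the union $\mathcal{R}$
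of these balls, \eqref{eqn:reach} is the bound \eqref{eqn:kl} with
$\rho(s,t)=F\sqrt{s}\exp(-t/\tau)$.
\end{proof}

The proof also shows that every solution starting in $\mathcal{R}$ is in $\C$
by time $\tau/2$, before the first update. Although Definition~\ref{def:as} is
local, global attraction follows with little extra work.

\begin{corollary}[Global Attraction]\label{cor:global}
Under the assumptions and trigger law of Theorem~\ref{thm:main},
$\dC{\mb{x}(t)}\to0$ for every $\mb{x}_0\in\R^n$, uniformly over bounded sets
of initial states. If $\partial\C$ is compact, then $\mathcal{R}$ contains
$\{\mb{x}:\dC{\mb{x}}<\delta\}$ for some $\delta>0$, so $\C$ is also globally
asymptotically stable in the $\varepsilon$--$\delta$ sense.
\end{corollary}
\begin{proof}
Fix $T\in(0,\tau/2]$. While $h<-cT$, \eqref{eqn:barrier} gives
$\dot h\geq|\beta(-cT)|>0$. Hence $h\geq-cT$ for all
$t\geq|h(\mb{x}_0)|/|\beta(-cT)|$. Every point with $h\geq-cT$ lies within $FT$
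of $\C$, as we see by taking it as the initial state in \eqref{eqn:reach} and
setting $t=0$. Letting $T\to0$ proves the first claim. For the second, the open
set $\mathcal{R}$ contains a $\delta$-neighborhood of the compact set
$\partial\C$, and a point outside $\C$ has the same distance to $\C$ as to
$\partial\C$.
\end{proof}

We close by checking that, for general $\C$, no proof could replace
$\mathcal{R}$ by a neighborhood of uniform width. Let
$\chi(s)=\min\{1,|s+1|\}$ and take:
\begin{equation*}
    \mb{f}(\mb{x},\mb{u})=\chi(x_2)\begin{bmatrix}1\\ \tanh x_2\end{bmatrix},
    \quad h(\mb{x})=1-\frac{\sinh x_2}{\exp(2x_1)}.
\end{equation*}
The factor $\chi$ only supplies an equilibrium, which \cite{taylor} assumes to
exist and which a translation moves to the origin. We have
$\dot h=\chi(x_2)(1-h)\geq1-h$, because $0\leq\chi\leq1$ and $\chi(x_2)=1$
wherever $h<1$. Assumptions 1--4 thus hold with $d=1$, $F=\sqrt2$, and
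$\alpha$, $\beta$, $\iota$ the identity. For $N\geq2$, start from $x_1=-2N$ and
$\sinh x_2=\exp(-N)$. This point is within $\exp(-N)$ of the $x_1$-axis, which
lies in $\C$. Along the solution $\dot x_1=1$ and
$\frac{\mathrm{d}}{\mathrm{d}t}\sinh x_2=\sinh x_2$, so
$\mb{x}(N)=(-N,\operatorname{arsinh}1)$. Points of $\C$ with $x_1\leq1-N$ have
$x_2\leq\exp(-2)<0.2$, whereas $\operatorname{arsinh}1>0.8$. Hence
$\dC{\mb{x}(N)}\geq1/2$, although $\dC{\mb{x}_0}\to0$ as $N\to\infty$.

\section{Conclusions}
We have derived the trigger theorem of \cite{taylor}, under its original
assumptions, from the single estimate \eqref{eqn:key}. The margin takes at
least $\tau$ to vanish, which separates the events. It is positive between
events, which gives safety. It is at least $\sigma d/2$ during the first
$\tau/2$ units of time, which brings nearby states into the safe set and gives
asymptotic stability on an open neighborhood, whether or not the set is
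compact. It would be interesting to know how far this argument extends to
dynamic and intermittent trigger laws.

\end{document}
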